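\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{defn}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Rev}{\mathrm{Rev}}

\begin{document}

\title{The Value of Concealing Stochastic Supply from Consumers Who Can Over-Report Their Flexibility}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider a seller who receives independent random numbers of durable goods of $k$ ordered varieties and sells them to impatient unit-demand consumers with independent private types. A type consists of a valuation and a flexibility level. Navabi and Nayyar found the revenue-maximizing mechanism when consumers cannot over-report their flexibility and hazard rates increase in both the valuation and the level. Their mechanism stays truthful if the seller's stock is announced. We determine, up to constant factors, how much such an announcement can cost once over-reporting is possible. If hazard rates are monotone in the valuation only, the worst-case ratio between the optimal revenues with concealed and with announced stock is $\Theta(\sqrt{k})$. For arbitrary densities it is $\Theta(k)$. If the full hazard rate assumption is kept, it lies between $2$ and $1600$. The lower bounds need only one consumer and one time step. The upper bounds hold for every horizon and number of consumers, and are achieved by posted prices.
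\end{abstract}

\section{Introduction}
Consider a seller whose goods come in $k$ varieties, ordered from best to worst, and whose stock is replenished at random. A consumer of flexibility level $b$ is satisfied by any of the first $b$ varieties. If variety $b$ has run out, the seller can serve this consumer with a better good. Such upgrades create an incentive problem, because a demanding consumer may claim to be flexible, pay a low price and hope for an upgrade. Whether this gamble pays depends on what the consumer knows about the stock.

As an illustration, suppose a cloud platform always has a large machine free and has a small machine free with probability $1/2$. A client is equally likely to need a large machine, with valuation $2$, or to accept either machine, with valuation $1$. The platform can charge $2$ for a large machine and $1$ for the smallest machine that is free. A demanding client gains nothing from the cheap offer, so the revenue is $3/2$. If availability is published, the two kinds of client cannot be separated when no small machine is free, and the optimal revenue falls to $5/4$.

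Navabi and Nayyar \cite{NN} solved the dynamic version of this market under two assumptions. First, no consumer can report a level above its true one. Second, the hazard rate of the valuation increases in both the valuation and the level. Their incentive constraints are averaged over the stock, so their seller is free to conceal it. Their optimal mechanism does not need this freedom, since it is truthful for each stock separately.

In this paper we ask how far that conclusion extends when over-reporting is allowed. Let $\Gamma$ be the optimal revenue with concealed stock divided by the optimal revenue with announced stock. We obtain the following worst-case values.
\begin{center}
\begin{tabular}{l|c}
Valuation distributions & $\sup\Gamma$\\ \hline
Hazard rate assumption of \cite{NN} (over all $k$) & in $[2,1600]$\\
Monotone hazard rate at each level & $\Theta(\sqrt{k})$\\
Arbitrary densities & $\Theta(k)$
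\end{tabular}
\end{center}
The $\sqrt{k}$ lower bound uses the truncated exponential distributions from the example in \cite{NN}, with the rates no longer sorted by level. On these instances every mechanism that is truthful stock by stock earns only an $O(1/\sqrt{k})$ fraction of the optimal revenue. No change to the virtual valuations, thresholds or dynamic program of \cite{NN} that preserves this property can avoid the loss.

We also identify what causes the loss. With monotone hazard rates the worst case is $\Theta(m)$, where $m$ is the number of monotone subsequences needed to cover the sequence of reserve prices. The assumption of \cite{NN} forces $m=1$. Randomness of the supply is essential as well: with deterministic supply, $\Gamma\le 96$ for arbitrary densities.

\subsection{Prior Work}
The related work falls into three groups.

\subsubsection{Consumers with Nested Preferences}
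The static version of the model is studied in \cite{NNstatic}. The same preferences appear in the FedEx problem of Fiat et al.\ \cite{FedEx}. There the seller can always deliver the worst variety that a report permits, which makes over-reporting useless. In our setup that variety may be out of stock.

\subsubsection{Disclosure by the Seller}
Daskalakis, Papadimitriou and Tzamos \cite{DPT} show that selling a good whose random state is known only to the seller is equivalent to a multi-item auction, and that full disclosure corresponds to selling the items separately. For unrestricted valuations, the examples of Briest et al.\ \cite{BCKW} and Hart and Nisan \cite{HN} then make the loss from disclosure unbounded. Those examples need consumers with several private values, whereas ours have one valuation and one level. Selling a lottery over products in order to segment a market goes back at least to Fay and Xie \cite{FX}. Yao \cite{Yao} separates Bayesian from dominant-strategy revenue for two goods in fixed supply. We know of no earlier lower bound that grows with $k$ for the cost of disclosure with nested preferences.

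\subsubsection{Approximation by Posted Prices}
Chawla et al.\ \cite{ordered} show that item pricing is optimal among buy-many mechanisms for one FedEx buyer. For many unit-demand or subadditive buyers and fixed supply, sequential item pricing is within polylogarithmic factors of the buy-many benchmark \cite{many,OCRS}. Our benchmark is the unrestricted Bayesian optimum, and our supply is random.

We borrow three techniques. Segments with widely separated scales are a standard way to defeat uniform pricing \cite{BCW}. Comparing a consumer's utility under two scalings of a menu is used in \cite{CTT}. Our reduction to a single consumer is in the spirit of Alaei \cite{Alaei}, and it builds linear value functions backward in time as in \cite{RST}. The new ingredients are the menu of Lemma~\ref{lem:secret} and the supply and packing bounds of Lemmas~\ref{lem:supply} and~\ref{lem:pack}.

\subsection{Notations}
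We write $[n]=\{1,\ldots,n\}$ and $x^+=\max(x,0)$. For integers $a\le b$, $(a,b]$ denotes the set of varieties $\{a+1,\ldots,b\}$. The indicator of an event is $\mathbf{1}\{\cdot\}$. Time subscripts are dropped when the time is fixed.

\section{Problem Formulation}
\subsection{Supply and Consumers}
We use the model of \cite{NN}. At each time $t\in[T]$ the seller receives $X_t^j$ goods of variety $j\in[k]$, and $N_t$ consumers arrive. These bounded random variables are mutually independent, with probability mass functions $\gamma_t^j$ and $\lambda_t$. Unsold goods are kept, and $Y_t^{1:k}$ is the stock available at time $t$. Let $\mu_{\min}$ be the smallest positive value of $\gamma_t^j(z)$ over all $t$, $j$ and $z\ge1$. Deterministic supply has $\mu_{\min}=1$.

A consumer stays for one time step and has a private type $(\theta,b)$. At time $t$, the level $b\in[k]$ has probability $g_t(b)$. Given $b$, the valuation $\theta\in\Theta=[\theta^{\min},\theta^{\max}]\subset[0,\infty)$ has distribution function $\Pi_t(\cdot|b)$ and a density $\pi_t(\cdot|b)$ that is positive on $[\theta^{\min},\theta^{\max})$. Types are independent of each other and of all arrivals. The consumer obtains $\theta$ from a good of variety at most $b$, which we call a \emph{desired} good, and obtains nothing from other goods. Its utility is this amount minus its payment. All distributions are common knowledge.

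\subsection{Mechanisms}
Each consumer reports an arbitrary pair in $\Theta\times[k]$. This is where we depart from \cite[Assumption 1]{NN}. The seller charges a payment and gives the consumer at most one good from the stock, of variety at most the reported level. The seller may randomize and may use everything it has observed.

A mechanism is Bayesian incentive compatible (BIC) if, when all others are truthful, a truthful report maximizes each consumer's expected utility given its type and $N_t$. It is individually rational (IR) if this expected utility is non-negative.

\begin{defn}
A mechanism is \emph{transparent} if the BIC and IR constraints continue to hold when the expectations are also conditioned on $Y_t^{1:k}$.
\end{defn}

A \emph{posted price mechanism} approaches the consumers one at a time. It puts a price, possibly infinite, on each remaining good without using the current consumer's report. The consumer takes a cheapest desired good if its price is at most $\theta$. Truthful reporting is then optimal and gives non-negative utility in every realization, so the mechanism is transparent.

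Let $\Rev^{\mathrm B}$, $\Rev^{\mathrm T}$ and $\Rev^{\mathrm P}$ be the suprema of expected revenue over BIC and IR mechanisms, transparent mechanisms and posted price mechanisms, respectively. Then $\Rev^{\mathrm P}\le\Rev^{\mathrm T}\le\Rev^{\mathrm B}$. Leaving aside instances in which no sale is possible, we define
\[
\Gamma:=\Rev^{\mathrm B}/\Rev^{\mathrm T}.
\]

\subsection{Hazard Rates and Reserve Prices}\label{sec:hazard}
For $\theta<\theta^{\max}$, the hazard rate is
\[
\nu_t(\theta|b):=\frac{\pi_t(\theta|b)}{1-\Pi_t(\theta|b)}.
\]
An instance is \emph{MHR} if every $\nu_t(\cdot|b)$ is non-decreasing. It is \emph{ordered} if, in addition, $\nu_t(\theta|b)$ is strictly increasing in $b$ and $\theta^{\min}\nu_t(\theta^{\min}|b)<1$. Being ordered is \cite[Assumption 2]{NN}.

In an MHR instance the \emph{reserve price} of level $b$ is
\[
r_t(b):=\inf\{\theta:\theta\,\nu_t(\theta|b)\ge1\}>0.
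\]
The \emph{disorder} of the instance is the least $m$ such that, for each $t$, the sequence $r_t(1),\ldots,r_t(k)$ can be partitioned into at most $m$ subsequences that are each non-increasing or non-decreasing.

An ordered instance has $m=1$. Every MHR instance has
\begin{equation}\label{eq:ES}
m\le2\sqrt{k}.
\end{equation}
Indeed, a sequence of $n$ numbers has a monotone subsequence of length at least $\sqrt n$ \cite{ES}. Removing it lowers the square root of the length by at least $1/2$.

Finally, for a fixed time we write
\[
R_b(v):=v\,\Pr(\theta\ge v,\ \text{level}=b).
\]

\section{Lower Bounds}\label{sec:lower}
Throughout this section $T=1$, there is exactly one consumer, and variety $1$ is always in stock.

\subsection{Announced Stock}
A transparent mechanism can do no better than to use one price for each variety in stock.

\begin{lemma}\label{lem:public}
Condition on a stock that contains exactly the varieties $1=j_1<\cdots<j_J$, and put $j_{J+1}=k+1$. The conditional expected revenue of a transparent mechanism is at most
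\[
\sum_{l=1}^{J}\ \sup_{v\ge0}\sum_{j_l\le b<j_{l+1}}R_b(v).
\]
\end{lemma}
\begin{proof}
See Appendix~\ref{app:public}.
\end{proof}

\subsection{Concealed Stock}
A seller who conceals the stock can run many price schedules at once, even if most varieties are rarely available. We arrange the offers in $L$ rows and $n$ columns. Within a row, prices fall as flexibility rises, and a small chance of receiving an undesired good deters over-reporting. Higher rows are more expensive and deliver a good more often.

\begin{lemma}\label{lem:secret}
Let $0<\delta\le1/L$. For each $s\in[L]$ fix integers $0=b_{s,0}<b_{s,1}<\cdots<b_{s,n}\le k$. Let $v_{s,i}$, for $s\in[L]$ and $i\in[n]$, be positive numbers. Suppose that
\begin{enumerate}[(i)]
\item $v_{s',i'}<v_{s,i}$ whenever $s'<s$, and whenever $s'=s$ and $i'>i$;
\item each window $(b_{s,i-1},b_{s,i}]$ contains a variety in stock with probability at least $\delta$.
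\end{enumerate}
Then there is a BIC and IR mechanism in which, for all $s$ and $i$, every type $(\theta,b_{s,i})$ with $\theta>v_{s,i}$ pays at least $\delta v_{s,i}$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:secret}.
\end{proof}

\subsection{The Revenue Gap}
To get a gap of order $\sqrt k$, we interleave $\sqrt k$ rows so that each window after the first contains $\sqrt k$ varieties. Each variety other than $1$ is in stock with probability about $1/k$. Lemma~\ref{lem:secret} then collects about a $1/\sqrt k$ share of the monopoly revenue from each of the $k$ levels. In contrast, Lemma~\ref{lem:public} allows only a constant number of prices on average.

\begin{theorem}\label{thm:lower}
Let $\varepsilon>0$. The following instances exist, each with one time step, one consumer and at most one good of each variety.
\begin{enumerate}[(i)]
\item For every $k\ge4$, an MHR instance with
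\[
\Gamma\ge(\lfloor\sqrt k\rfloor-1)/2.
\]
For every $m\ge2$ and some $k$, an MHR instance of disorder at most $m$ with $\Gamma\ge m-\varepsilon$. In both cases each level has a truncated exponential valuation on $[0,1]$.
\item For all integers $k,L\ge2$, an instance (not required to be MHR) with $\mu_{\min}=1/L$ and
\[
\Gamma\ge\frac{kL}{k+L-1}-\varepsilon.
\]
\item For some $k$, an ordered instance with $\Gamma\ge2-\varepsilon$. On this instance the mechanism of \cite{NN} is BIC even with over-reporting, and it earns at least $(2-\varepsilon)\Rev^{\mathrm T}$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:lower}.
\end{proof}

\begin{remark}
If over-reporting is forbidden, disclosure costs nothing on these instances. Every feasible report then leads to a desired good or to no good. The seller can therefore run any mechanism on a privately simulated stock and always deliver variety $1$.
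\end{remark}

\section{From Bayesian Mechanisms to Posted Prices}\label{sec:tools}
We now return to the general model, with any horizon and any number of consumers.

\subsection{Reduction to One Consumer}
A \emph{lot} is a triple $\ell=(t,j,z)$ with $z\ge1$ and $\gamma_t^j(z)>0$. It has variety $j_\ell=j$, size $z_\ell=z$ and probability $\mu_\ell=\gamma_t^j(z)$. It is \emph{realized} if $X_t^j=z$. Every good belongs to exactly one realized lot. Distinct lots are independent or mutually exclusive, so
\begin{equation}\label{eq:pair}
\Pr(\ell\text{ and }\ell'\text{ are realized})\le\mu_\ell\mu_{\ell'},\qquad\ell\ne\ell'.
\end{equation}

Fix a time $t$ and one consumer arriving at $t$. Consider only the lots with arrival time at most $t$, and give each of them a cost $c_\ell\ge0$ per good. A \emph{menu} assigns to each type $\tau$ a payment $p(\tau)$ and numbers $x_\ell(\tau)\in[0,\mu_\ell]$ with $\sum_\ell x_\ell(\tau)\le1$. Writing $x^{\le a}=\sum_{\ell:j_\ell\le a}x_\ell$, we require
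\[
\theta x^{\le b}(\tau)-p(\tau)\ge\big(\theta x^{\le b}(\tau')-p(\tau')\big)^+
\]
for all types $\tau=(\theta,b)$ and $\tau'$. The \emph{net value} of the menu is
\[
\E\Big[p(\tau)-32\sum_\ell c_\ell x_\ell(\tau)\Big].
\]

We compare menus with random lists of prices for the lots. If the set of available lots is $\mathcal A$, the consumer buys from a cheapest desired lot in $\mathcal A$ whenever its price is at most $\theta$. Ties are broken in a fixed order. The \emph{profit} of a sale is its price minus its cost.

\begin{defn}\label{def:support}
A random price list \emph{supports} a vector $\rho\ge0$ if its expected profit is at least
\[
\sum_\ell\rho_\ell\Big(\frac{\Pr(\ell\in\mathcal A)}{\mu_\ell}-\frac12\Big)
\]
for every random set $\mathcal A$ of realized lots. Here the list, the type and the pair consisting of $\mathcal A$ and the supply are mutually independent.
\end{defn}

\begin{lemma}\label{lem:reduce}
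Let $C>0$. Suppose that for every time, cost vector and menu, some random price list supports a vector $\rho$ such that the net value of the menu is at most $C\sum_\ell\rho_\ell$. Then
\[
\Rev^{\mathrm B}\le2(C+32)\Rev^{\mathrm P}.
\]
\end{lemma}
\begin{proof}
See Appendix~\ref{app:reduce}.
\end{proof}

\subsection{The Supply That a Menu Requires}
For the rest of this section, fix the time, the costs and a menu. We may assume that $p\ge0$. To see this, note that $p_0=\inf_\tau p(\tau)$ is finite, since any two payments differ by at most $\theta^{\max}$. Every type has utility at least $-p_0$. So if $p_0<0$, adding $-p_0$ to all payments gives a menu with a larger net value.

For $0\le a\le k$ and $v>0$, define
\[
U_a(v):=\sup_\tau\big(x^{\le a}(\tau)-p(\tau)/v\big)^+.
\]
This quantity lies in $[0,1]$ and is non-decreasing in $a$ and in $v$. Also, $U_0=0$.

A type is \emph{profitable} if $p(\tau)>32\sum_\ell c_\ell x_\ell(\tau)$. Such a type has $\theta>0$, and its \emph{scale} is $h=\lfloor\log_2\theta\rfloor$. A lot is \emph{$h$-cheap} if $c_\ell\le2^{h-2}$. Let $\mu_h(a,b]$ be the sum of $\mu_\ell$ over the $h$-cheap lots with variety in $(a,b]$.

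The next lemma says that a menu can favor level $b$ over level $a$ only if there is cheap supply between them.

\begin{lemma}\label{lem:supply}
Let $\tau=(\theta,b)$ be a profitable type of scale $h$, and let $d=p(\tau)/(4\theta)$. For all $0\le a\le b$,
\begin{equation}\label{eq:supply}
\mu_h(a,b]\ge U_b(\theta)+d-U_a(2\theta).
\end{equation}
In particular,
\begin{equation}\label{eq:room}
U_b(\theta)+d\le U_b(2\theta)\le1.
\end{equation}
\end{lemma}
\begin{proof}
The constraints on a menu give $x^{\le b}(\tau)=U_b(\theta)+4d$. The definition of $U_a$ gives $x^{\le a}(\tau)\le U_a(2\theta)+2d$. A lot that is not $h$-cheap costs more than $\theta/8$, so $x(\tau)$ puts total mass at most $(p(\tau)/32)/(\theta/8)=d$ on such lots. Hence the mass of $x(\tau)$ on $h$-cheap lots in $(a,b]$ is at least the right side of \eqref{eq:supply}. Since $x_\ell\le\mu_\ell$, \eqref{eq:supply} follows. Taking $a=b$ gives \eqref{eq:room}.
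\end{proof}

\subsection{Cells and Chains}
The net value of the menu is at most
\[
W:=\E\big[p(\tau)\mathbf 1\{\tau\text{ is profitable}\}\big].
\]
If $W=0$, then infinite prices and $\rho=0$ meet the requirement of Lemma~\ref{lem:reduce}. So assume that $W>0$.

Call $(b,h)$ a \emph{cell} if the profitable types of level $b$ and scale $h$ have positive probability. Among these types choose one, $(\theta_{b,h},b)$, whose payment is at least their average payment. Put
\[
d_{b,h}:=p(\theta_{b,h},b)/(4\theta_{b,h}).
\]
Since $\theta_{b,h}<2^{h+1}$, the cell contributes strictly less than $8d_{b,h}R_b(2^h)$ to $W$. Hence there is a finite set $\mathcal C$ of cells with
\begin{equation}\label{eq:W}
W\le8\sum_{(b,h)\in\mathcal C}d_{b,h}R_b(2^h).
\end{equation}

\begin{defn}
A set $\mathcal D\subseteq\mathcal C$ is \emph{falling} if $h'<h$ implies $b'\ge b$ for all $(b,h),(b',h')\in\mathcal D$. It is \emph{rising} if $h'<h$ implies $b'\le b$ for all such pairs. It is a \emph{chain} if it is falling or rising and all of its scales have the same parity.
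\end{defn}

Different cells may rely on the same lot in Lemma~\ref{lem:supply}. Within a chain, however, the lots can be divided among the scales. This can be done so that each cell gets enough supply and is not undercut too often by lower scales.

\begin{lemma}\label{lem:pack}
For every chain $\mathcal D$ there are numbers $\eta_{\ell,h}\ge0$, equal to zero unless $\ell$ is $h$-cheap, with $\sum_h\eta_{\ell,h}\le\mu_\ell$ for every lot $\ell$, such that every $(b,h)\in\mathcal D$ satisfies
\begin{align}
\sum_{\ell:j_\ell\le b}\eta_{\ell,h}&\ge d_{b,h},\label{eq:own}\\
B_{b,h}:=\sum_{\ell:j_\ell\le b}\ \sum_{h'<h}\eta_{\ell,h'}&\le U_b(\theta_{b,h}).\label{eq:below}
\end{align}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:pack}.
\end{proof}

\begin{lemma}\label{lem:price}
For every chain $\mathcal D$ and every $\kappa\ge1/2$, some random price list supports a vector $\rho$ with
\[
\sum_\ell\rho_\ell=\frac14\sum_{(b,h)\in\mathcal D}d_{b,h}R_b(\kappa2^h).
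\]
\end{lemma}
\begin{proof}
See Appendix~\ref{app:price}.
\end{proof}

\section{Upper Bounds}
We now cover the cells by chains and apply Lemmas~\ref{lem:reduce}--\ref{lem:price}. We have not tried to optimize the constants.

\begin{theorem}\label{thm:upper}
Every instance satisfies
\[
\Rev^{\mathrm B}\le\min\{192k,\ 96/\mu_{\min}\}\,\Rev^{\mathrm P}.
\]
Every MHR instance of disorder $m$ satisfies
\[
\Rev^{\mathrm B}\le1600\,m\,\Rev^{\mathrm P}\le3200\sqrt k\,\Rev^{\mathrm P}.
\]
\end{theorem}
\begin{proof}
See Appendix~\ref{app:upper}.
\end{proof}

Since $\Rev^{\mathrm P}\le\Rev^{\mathrm T}$, the same factors bound $\Gamma$. Together with Theorem~\ref{thm:lower}, this gives the table in the introduction; for the last row, let $L\to\infty$ in part (ii). It also shows that the worst case is $\Theta(m)$ over MHR instances of disorder at most $m$. Over arbitrary instances with $\mu_{\min}=1/L$, the worst case is $\Theta(\min\{k,L\})$.

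\section{Conclusion}
We studied how much a seller with stochastic supply gains by concealing its stock from consumers who can over-report their flexibility. The gain is at most a constant factor under the hazard rate assumption of \cite{NN}, and also under deterministic supply. Its worst case has order $\sqrt k$ when hazard rates are monotone but not ordered across levels, and order $k$ for arbitrary densities. Posted prices achieve these orders in the full dynamic model, and no transparent mechanism improves on them by more than a constant factor in the worst case.

We have not determined the exact constant for ordered instances. It would also be interesting to know how the gap shrinks when consumers observe only a noisy signal of the stock.

\appendices

\section{Proof of Lemma \ref{lem:public}}\label{app:public}
Fix $l$. All levels $b$ with $j_l\le b<j_{l+1}$ desire the same goods in this stock, and each can make any report. Hence they share one conditional equilibrium utility $u(\theta)$, which is convex in $\theta$. At each of these levels, the probability of receiving a desired good is a subgradient of $u$. So for almost every $\theta$ this probability is $u'(\theta)$ and the expected payment is $\theta u'(\theta)-u(\theta)$, whatever the level.

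The group of levels is therefore served as a single buyer of a single good, whose valuation is drawn from the mixture over the group. By \cite{Myerson}, no incentive compatible and individually rational mechanism earns more from such a buyer than the best posted price. Summing over $l$ completes the proof.

\section{Proof of Lemma \ref{lem:secret}}\label{app:secret}
Define option $(s,i)$ as follows. Its price is $\delta v_{s,i}$. With probability exactly $\delta$, it delivers a good from the window $(b_{s,i-1},b_{s,i}]$. By (ii), this can be arranged by tossing a suitable coin whenever the window contains a good. On a disjoint event of probability $(s-1)\delta$, it delivers variety $1$. This is possible because $s\delta\le1$ and variety $1$ is always in stock. Otherwise it delivers nothing. There is also a null option, with no good and no payment.

The mechanism selects an option that maximizes the expected utility of the reported type. It withholds the good if its variety exceeds the reported level. Withholding does not affect a truthful consumer and cannot help an untruthful one. So the mechanism is BIC and IR.

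Consider a type $(\theta,b_{s,i})$ with $\theta>v_{s,i}$. Its utility from option $(s,i)$ is
\[
s\delta\theta-\delta v_{s,i}>(s-1)\delta\theta.
\]
By (i), a cheaper option $(s',i')$ is of one of two kinds. If $s'<s$, it delivers a good with probability at most $(s-1)\delta$. If $s'=s$ and $i'>i$, its window contains only undesired varieties. In both cases it gives utility at most $(s-1)\delta\theta$, and so does the null option. The selected option therefore costs at least $\delta v_{s,i}$.

\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}
\textbf{Step 1: A common type distribution for (i) and (ii).}
Fix $L$, $n$, $\delta$, the levels $b_{s,i}$ and the supply as in Lemma~\ref{lem:secret}. For $M\ge2$, put
\[
\alpha_{s,i}=M^{(L-s)n+i},\qquad v_{s,i}=1/\alpha_{s,i},\qquad A=\sum_{s,i}\alpha_{s,i}.
\]
Condition (i) of Lemma~\ref{lem:secret} holds. To draw a type, choose $(s,i)$ with probability $\alpha_{s,i}/A$. Give the consumer level $b_{s,i}$ and a valuation on $[0,1]$ with tail
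\[
\Pr(\theta\ge v\mid s,i)=\frac{e^{-\alpha_{s,i}v}-e^{-\alpha_{s,i}}}{1-e^{-\alpha_{s,i}}}\le e^{-\alpha_{s,i}v}.
\]
At $v=v_{s,i}$ this tail tends to $1/e$ as $M\to\infty$. So Lemma~\ref{lem:secret} gives
\[
A\,\Rev^{\mathrm B}\ge\delta Ln\,(1/e-o(1)).
\]

On the other hand, for every $v>0$,
\[
A\sum_bR_b(v)\le\sum_{s,i}\alpha_{s,i}v\,e^{-\alpha_{s,i}v}\le\frac1e+\frac{2M^{-1/2}}{1-1/M}.
\]
For the last inequality, use $ye^{-y}\le\min\{y,1/y,1/e\}$. At most one of the numbers $\alpha_{s,i}v$ lies in $[M^{-1/2},M^{1/2})$, and the other terms are bounded by two geometric series.

Let $J$ be the number of varieties in stock. Lemma~\ref{lem:public} now gives $A\,\Rev^{\mathrm T}\le(1/e+o(1))\E[J]$. Therefore
\begin{equation}\label{eq:ratio}
\liminf_{M\to\infty}\Gamma\ge\frac{\delta Ln}{\E[J]}.
\end{equation}

\textbf{Step 2: Part (i).}
Take $L=m\ge2$, $k=mn$, $0<\delta\le1/m$, and $b_{s,i}=(i-1)m+s$ for $i\ge1$. Each level belongs to exactly one pair $(s,i)$. Its hazard rate is $\alpha/(1-e^{-\alpha(1-\theta)})$ with $\alpha=\alpha_{s,i}$, which increases in both $\theta$ and $\alpha$. Hence the instance is MHR. The reserve prices decrease along each row, so the disorder is at most $m$.

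Supply each variety $j\ge2$ independently with probability $q=\delta/(m(1-\delta))$. A window with $i=1$ contains variety $1$. Any other window has $m$ varieties, and all of them are absent with probability
\[
(1-q)^m\le\frac1{1+mq}=1-\delta.
\]
So condition (ii) of Lemma~\ref{lem:secret} holds. Since $\E[J]\le1+kq$, the right side of \eqref{eq:ratio} is at least
\[
\frac{\delta mn}{1+n\delta/(1-\delta)}.
\]

As $n\to\infty$ this tends to $m(1-\delta)$. Choosing $\delta$ small, then $n$ large, then $M$ large gives $\Gamma\ge m-\varepsilon$.

For $n=m$ and $\delta=1/m$, the expression equals $m(m-1)/(2m-1)$, which is strictly larger than $(m-1)/2$. This proves the bound in terms of $k$ when $k=m^2$. For other $k$, take $m=\lfloor\sqrt k\rfloor$ and add levels of probability zero whose varieties are never supplied.

\textbf{Step 3: Part (ii).}
Take $n=k$, $b_{s,i}=i$ and $\delta=1/L$. Supply each variety $j\ge2$ independently with probability $1/L$. Condition (ii) of Lemma~\ref{lem:secret} holds, and $\E[J]=1+(k-1)/L$. The claim follows from \eqref{eq:ratio}.

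\textbf{Step 4: Part (iii).}
Fix $\beta\in(0,1)$. Supply each variety $j\ge2$ independently with probability $1-\beta$. Put $v_b=\beta^{b-1}$, $A=\sum_b1/v_b$ and $g(b)=1/(Av_b)$. For $M\ge2$, let $\Theta=[0,M]$ and
\[
1-\Pi(\theta|b)=\Big(1-\frac\theta M\Big)\exp\Big(-\frac{\theta}{Mv_b}-\Big(\frac\theta{v_b}\Big)^M\Big).
\]
The hazard rate is
\[
\frac1{M-\theta}+\frac1{Mv_b}+\frac{M\theta^{M-1}}{v_b^M},
\]
so the instance is ordered. The reserve price is $r(b)=\xi_bv_b$, where $\xi_b$ solves
\[
\frac{\xi v_b}{M-\xi v_b}+\frac\xi M+M\xi^M=1.
\]
The left side increases in $\xi$ and in $v_b$, so $\xi_b$ increases in $b$. Thus for $a<b$,
\[
\beta^{b-a}r(a)\le r(b)\le r(a).
\]

On this instance, the mechanism of \cite{NN} serves a report of level $b$ when the reported valuation exceeds $r(b)$. It charges $r(b)$ and delivers the highest-numbered variety in stock that is at most $b$. Under-reporting the level can only raise the price. A type $(\theta,a)$ that buys by reporting $b>a$ receives a desired good only if all varieties in $(a,b]$ are absent. Its utility is then
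\[
\beta^{b-a}\theta-r(b)\le\beta^{b-a}(\theta-r(a))\le(\theta-r(a))^+.
\]
Hence the mechanism is BIC and IR.

Its revenue is $\sum_b\max_vR_b(v)$. For fixed $\zeta\in(0,1)$, as $M\to\infty$ we have
\[
A\,R_b((1-\zeta)v_b)\to1-\zeta,\qquad\sup_{v\ge(1+\zeta)v_b}R_b(v)\to0.
\]
The first limit shows that the revenue is at least $(k-o(1))/A$. The second limit, with $\zeta\to0$, shows that any group $G$ of consecutive levels satisfies
\begin{align*}
\limsup_{M\to\infty}A\sup_v\sum_{b\in G}R_b(v)
&\le\max_{a\in G}\sum_{b\in G,\,b\le a}\frac{v_a}{v_b}\\
&=1+\beta+\cdots+\beta^{|G|-1}.
\end{align*}

Let $b-D_b$ be the highest-numbered variety in stock that is at most $b$. Then
\[
\E[\beta^{D_b}]=\sum_{i=0}^{b-2}(1-\beta)\beta^{2i}+\beta^{2(b-1)}\le\frac1{1+\beta}+\beta^{2(b-1)}.
\]
By Lemma~\ref{lem:public},
\[
\limsup_{M\to\infty}A\,\Rev^{\mathrm T}\le\sum_b\E[\beta^{D_b}]\le\frac k{1+\beta}+\frac1{1-\beta^2}.
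\]
Choosing $\beta$ close to $1$, then $k$ large, then $M$ large completes the proof.

\section{Proof of Lemma \ref{lem:reduce}}\label{app:reduce}
Fix $C'>C$. For a given time and cost vector, the supremum of the net values of all menus is finite and non-negative. Applying the hypothesis to a nearly optimal menu gives a price list and a supported vector $\rho$ such that \emph{every} menu has net value at most $C'\sum_\ell\rho_\ell$.

\textbf{Step 1: Costs.}
Let $(t,n,i)$ refer to the $i$th consumer at time $t$ when $N_t=n$. We define costs backward in time, starting from $c^{T+1}=0$. Given $c^{t+1}$, put $c^{t,n,n}=c^{t+1}$ for each $n$. For $i=n,\ldots,1$, take the list and the vector $\rho^{t,n,i}$ obtained above for time $t$ and costs $c^{t,n,i}$. Extend $\rho^{t,n,i}$ by zero to the lots that arrive after $t$, and put
\[
c_\ell^{t,n,i-1}=c_\ell^{t,n,i}+\frac{\rho_\ell^{t,n,i}}{z_\ell\mu_\ell}.
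\]
Then put $c^t=\sum_n\lambda_t(n)c^{t,n,0}$. Unrolling this recursion gives
\[
\Phi:=\sum_\ell z_\ell\mu_\ell c^1_\ell=\sum_{t,n,i}\lambda_t(n)\sum_\ell\rho_\ell^{t,n,i}.
\]

\textbf{Step 2: An accounting identity.}
Consider any mechanism under truthful reporting, and record the allocations within each time step in the order of $i$. Charge $c_\ell^{t,n,i}$ when consumer $(t,n,i)$ receives a good from lot $\ell$. Let $\Psi$ be the expected total charge.

Let $Z_\ell$ be $z_\ell\mathbf 1\{\ell\text{ is realized}\}$ minus the number of goods allocated from $\ell$ so far. This quantity is defined even before the lot arrives. Let $Z_\ell^{t,i}$ be its value just before the $i$th consumer at time $t$.

We track $\sum_\ell c_\ell Z_\ell$, where $c$ is the current cost vector. Its expectation starts at $\Phi$ and ends at $0$. At the start of time $t$, the vector $Z$ is independent of $N_t$. So replacing $c^t$ by $c^{t,N_t,0}$ leaves the expectation unchanged. At consumer $(t,n,i)$ the costs pass from $c^{t,n,i-1}$ to $c^{t,n,i}$. The sum then falls by that consumer's charge plus $\sum_\ell\rho_\ell^{t,n,i}Z_\ell^{t,i}/(z_\ell\mu_\ell)$. Hence
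\begin{equation}\label{eq:account}
\Phi=\Psi+\sum_{t,n,i}\lambda_t(n)\sum_\ell\rho_\ell^{t,n,i}\,\frac{\E[Z_\ell^{t,i}\mid N_t=n]}{z_\ell\mu_\ell}.
\end{equation}

\textbf{Step 3: Any BIC and IR mechanism.}
For consumer $(t,n,i)$, let $x_\ell(\tau)$ be the probability of receiving a good from lot $\ell$ after reporting $\tau$, given $N_t=n$. Let $p(\tau)$ be the corresponding expected payment. The supply is independent of $N_t$ and of the report, so $x_\ell(\tau)\le\mu_\ell$. Thus $(x,p)$ is a menu.

Summing the net values of these menus with weights $\lambda_t(n)$ shows that the revenue is at most $C'\Phi+32\Psi$. By \eqref{eq:account}, $\Psi\le\Phi$. So $\Rev^{\mathrm B}\le(C'+32)\Phi$.

\textbf{Step 4: Posted prices.}
Offer each consumer an independent draw of its price list. A lot that has arrived is available exactly when $Z_\ell^{t,i}\ge1$. Given $N_t=n$, this has probability at least $\E[Z_\ell^{t,i}\mid N_t=n]/z_\ell$.

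Now let $\Psi$ refer to this mechanism. By Definition~\ref{def:support} and \eqref{eq:account}, its expected total profit is at least $(\Phi-\Psi)-\Phi/2$. Its revenue is the profit plus $\Psi$, so $\Rev^{\mathrm P}\ge\Phi/2$. Letting $C'$ decrease to $C$ completes the proof.

\section{Proof of Lemma \ref{lem:pack}}\label{app:pack}
Start with $\eta=0$. Call $\sum_h\eta_{\ell,h}$ the \emph{load} of lot $\ell$, and call the lot \emph{full} when its load equals $\mu_\ell$. Process the cells in increasing order of $h$, and cells with equal $h$ in increasing order of $b$.

At cell $(b,h)$, do the following for as long as \eqref{eq:own} fails. Among the $h$-cheap lots in $(0,b]$ that are not full, choose one with the largest $j_\ell$. Increase $\eta_{\ell,h}$ until the lot is full or \eqref{eq:own} holds with equality.

We show by induction over the cells that \eqref{eq:below} holds and that the step can be completed. Note that $B_{b,h}$ is already fixed when cell $(b,h)$ is reached. Write $\theta=\theta_{b,h}$.

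\emph{Proof of \eqref{eq:below}.} Suppose $B_{b,h}>0$. Let $(b',h')$ be the last cell with $h'<h$ whose step added load in $(0,b]$. Write $\theta'=\theta_{b',h'}$ and $d'=d_{b',h'}$. By parity $h'\le h-2$, so $2\theta'\le\theta$.

Consider the moment at which that step ended. The total load in $(0,b]$ was then $B_{b,h}$. The step added load, so it ended with equality in \eqref{eq:own}. By the induction hypothesis, the total load in $(0,b']$ was
\[
B_{b',h'}+d'\le U_{b'}(\theta')+d'.
\]
Two cases arise.
\begin{itemize}
\item Case 1: $b'\ge b$. The step used a lot in $(0,b]$, so all $h'$-cheap lots in $(b,b']$ were full. By \eqref{eq:supply},
\begin{align*}
B_{b,h}&\le U_{b'}(\theta')+d'-\mu_{h'}(b,b']\\
&\le U_b(2\theta')\le U_b(\theta).
\end{align*}
\item Case 2: $b'<b$. Then the chain is rising. Every cell processed up to and including $(b',h')$ has level at most $b'$, so all of the load lay in $(0,b']$. By \eqref{eq:room},
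\[
B_{b,h}\le U_{b'}(\theta')+d'\le U_{b'}(2\theta')\le U_b(\theta).
\]
\end{itemize}

\emph{Completion of the step.} While \eqref{eq:own} fails, the total load in $(0,b]$ is strictly less than
\[
B_{b,h}+d_{b,h}\le U_b(\theta)+d_{b,h}\le\mu_h(0,b].
\]
The last inequality is \eqref{eq:supply} with $a=0$. So some $h$-cheap lot in $(0,b]$ is not full. Each increase fills a lot or ends the step, which completes the proof.

\section{Proof of Lemma \ref{lem:price}}\label{app:price}
Take $\eta$ from Lemma~\ref{lem:pack}. Independently for each lot $\ell$, assign label $h$ with probability $\eta_{\ell,h}/(2\mu_\ell)$, and assign no label with the remaining probability. A lot with label $h$ gets price $\kappa2^h$, and an unlabeled lot gets an infinite price. A lot with label $h$ is $h$-cheap. Since $\kappa\ge1/2$, the profit of every sale is at least half its price.

Fix $(b,h)\in\mathcal D$. By \eqref{eq:own}, we can choose numbers $\eta^{b,h}_\ell\in[0,\eta_{\ell,h}]$ that vanish for $j_\ell>b$ and sum to $d_{b,h}$. For the analysis only, independently \emph{mark} each lot that has label $h$ with probability $\eta_\ell^{b,h}/\eta_{\ell,h}$.

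Let $F_\ell^{b,h}$ be the event that $\ell$ is marked, $\ell\in\mathcal A$, and no other realized lot in $(0,b]$ is marked or has a label below $h$. Lots in $\mathcal A$ are realized. So a union bound and \eqref{eq:pair} give
\begin{align*}
\Pr(F_\ell^{b,h})&\ge\frac{\eta_\ell^{b,h}}{2\mu_\ell}\Big(\Pr(\ell\in\mathcal A)-\mu_\ell\,\frac{d_{b,h}+B_{b,h}}2\Big)\\
&\ge\frac{\eta_\ell^{b,h}}2\Big(\frac{\Pr(\ell\in\mathcal A)}{\mu_\ell}-\frac12\Big),
\end{align*}
where the second line uses \eqref{eq:below} and \eqref{eq:room}.

On $F_\ell^{b,h}$, the lowest price of an available lot in $(0,b]$ is $\kappa2^h$. The type is independent of this event. So, conditional on the event, level $b$ contributes expected profit at least $R_b(\kappa2^h)/2$.

For fixed $b$, the events $F_\ell^{b,h}$ are disjoint across all $\ell$ and $h$. Sales outside these events have non-negative profit. Therefore the list supports
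\[
\rho_\ell=\frac14\sum_{(b,h)\in\mathcal D}\eta_\ell^{b,h}R_b(\kappa2^h),
\]
and these numbers have the required sum.

\section{Proof of Theorem \ref{thm:upper}}\label{app:upper}
We verify the hypothesis of Lemma~\ref{lem:reduce} with $C=64k$, with $C=768m$ for MHR instances, and with $C=16/\mu_{\min}$. The theorem then follows from that lemma and \eqref{eq:ES}. Fix the time, the costs and the menu as in Section~\ref{sec:tools}. In each case it suffices to find a supported vector $\rho$ with $W\le C\sum_\ell\rho_\ell$.

\textbf{Step 1: $C=64k$.}
The cells with a given level and a given parity of scale form a chain. So $\mathcal C$ splits into at most $2k$ chains. Apply Lemma~\ref{lem:price} with $\kappa=1$ to the chain that contributes most to \eqref{eq:W}. This gives $W\le8\cdot2k\cdot4\sum_\ell\rho_\ell$.

\textbf{Step 2: $C=768m$.}
By monotonicity and the definition of $r(b)$, the hazard rate of level $b$ is at most $1/r(b)$ below $r(b)$ and at least $1/r(b)$ above it. Integrating the hazard rate gives
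\begin{align}
R_b(v)&\ge v\,g(b)/e, && 0<v\le r(b),\label{eq:mhr1}\\
R_b(2v)&\le2e^{-v/r(b)}R_b(v), && v\ge r(b).\label{eq:mhr2}
\end{align}

Let $h_b=\lfloor\log_2r(b)\rfloor$, and call $\sigma=h-h_b$ the \emph{offset} of cell $(b,h)$. Define
\[
(\kappa_\sigma,\omega_\sigma)=
\begin{cases}
(2^{-\sigma},\ e\,2^{\sigma}), & \sigma\le1,\\
(1/2,\ 2\exp(-2^{\sigma-2})), & \sigma\ge2.
\end{cases}
\]
Then $\kappa_\sigma\ge1/2$, and $\sum_\sigma\omega_\sigma<4e+1.05<12$. Every cell of offset $\sigma$ satisfies
\begin{equation}\label{eq:shift}
R_b(2^h)\le\omega_\sigma R_b(\kappa_\sigma2^h).
\end{equation}
For $\sigma\le1$, this follows from $R_b(2^h)\le2^hg(b)$ and from \eqref{eq:mhr1} at $v=2^{h_b}$. For $\sigma\ge2$, it follows from \eqref{eq:mhr2} at $v=2^{h-1}>2^{\sigma-2}r(b)$.

Partition the levels into at most $m$ sets on each of which $r(b)$, and hence $h_b$, is monotone. The cells with a given offset, a given parity of scale and a level in one of these sets form a chain. So the cells of offset $\sigma$ split into at most $2m$ chains. Apply Lemma~\ref{lem:price} with $\kappa_\sigma$ to each of them.

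Over all offsets there are finitely many nonempty chains. Let $\rho$ be the resulting vector with the largest sum. By \eqref{eq:W} and \eqref{eq:shift},
\[
W\le8\sum_\sigma\omega_\sigma\cdot2m\cdot4\sum_\ell\rho_\ell\le768\,m\sum_\ell\rho_\ell.
\]

\textbf{Step 3: $C=16/\mu_{\min}$.}
Draw $u$ uniformly from $(0,1)$, and let
\[
\varphi(j)=\inf\{v>0:U_j(v)\ge u\},
\]
with $\inf\emptyset=\infty$. Give lot $\ell$ the price $\varphi(j_\ell)/2$ if this is at least $2c_\ell$, and an infinite price otherwise. Again, the profit of every sale is at least half its price.

Let $\tau=(\theta,b)$ be profitable, with scale $h$ and $d=p(\tau)/(4\theta)$. Suppose that
\[
U_b(\theta)<u<U_b(\theta)+d.
\]
By \eqref{eq:room}, this event has probability $d$. On it, $\varphi(j)\ge\theta$ for all $j\le b$, so every desired lot has price at least $\theta/2$.

Let $a$ be the largest index in $\{0,\ldots,b\}$ with $U_a(2\theta)<u$. By \eqref{eq:supply}, $\mu_h(a,b]>0$. Let $\ell(\tau,u)$ be the first $h$-cheap lot in $(a,b]$, in a fixed order of the lots. By the choice of $a$, its variety $j$ has $\varphi(j)\le2\theta$. Its cost is at most $\theta/4$, so it is offered at a price in $[\theta/2,\theta]$. Whenever this lot is in $\mathcal A$, the consumer buys some good and the profit is at least $\theta/4$.

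The list therefore supports
\[
\rho_\ell=\mu_\ell\,\E\Big[\frac\theta4\,\mathbf 1\{\ell(\tau,u)\text{ is defined and equals }\ell\}\Big].
\]
Since $\theta d/4=p(\tau)/16$, we obtain $\sum_\ell\rho_\ell\ge\mu_{\min}W/16$. This completes the proof.

\end{document}
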